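# POSITIVE SEMI-DEFINITE MATRICES, $\ell_p$ NORMS, AND A DICHOTOMY FOR LINEAR COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear complementarity problem can be written as $z-w=A(z+w)+b$, with $z$ and $w$ non-negative and complementary. We study the problems whose matrix $A$ is *assembled* from a given set $\Gamma$ of blocks: $A$ is a direct sum of submatrices of blocks, with its rows and columns independently permuted and changed in sign. All complementary bases of all such problems have non-negative determinants if and only if there is a single exponent $p$, $1\le p\le\infty$, for which every block has $\ell_p$ operator norm at most one. The exponent $p=2$ gives the positive semi-definite problems.

The same condition governs complexity. Let $\Gamma$ be any set of rational blocks. The assembled problems are solvable in polynomial time if such an exponent exists, if no block has two nonzero entries in a row, or if no block has two in a column. In every other case they are NP-hard.

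Among sets of blocks closed under transposition, the determinant condition holds only for the positive semi-definite ones. All these results concern classes closed under assembly. The matrices with positive principal minors do not form such a class, and their complexity is not settled here.

## I. Assembled Systems and the Dichotomy

Let $M$ be a real $n\times n$ matrix. Dantzig and Cottle [5] brought linear and convex quadratic programs to the form

$$w=Mz+q,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0. \tag{1}$$

They solved (1) by principal pivots when $M$ is positive semi-definite or has positive principal minors. They also stated that these properties, and the non-negativity of the principal minors, survive pivoting. Which other classes can play the part of the positive semi-definite matrices? We answer this for classes in which small systems may be wired together freely into large ones.

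After scaling $M$ and $q$, we may suppose $I+M$ nonsingular. Put $A=(I-M)(I+M)^{-1}$ and $b=-(I+A)q$. The equation in (1) becomes $z-w=A(z+w)+b$. A pair $(z_i,w_i)$ is non-negative and complementary exactly when $z_i+w_i=|z_i-w_i|$. With $x=z-w$, problem (1) thus takes the familiar form (see [8])

$$x=A|x|+b. \tag{2}$$

We admit any square $A$ in (2). Write $\|A\|_p$ for the operator norm from $\ell_p$ to $\ell_p$, and $S$ for a diagonal matrix of signs. The notions of [5] translate as follows.

i) Since $4z^TMz=\|(I+M)z\|_2^2-\|(I-M)z\|_2^2$, the matrix $M$ is positive semi-definite if and only if $\|A\|_2\le1$.

ii) Interchanging $z_i$ and $w_i$ changes the sign of row $i$ of $A$. Replacing $M$ by $SMS$ replaces $A$ by $SAS$.

iii) The complementary bases of (2) are the matrices $I-AS$. The principal minor of $M$ on the indices where $S$ is $+1$ equals $\det(I-AS)/\det(I+A)$, and $\det(I+A)=2^n/\det(I+M)$. Hence $M$ has non-negative principal minors if and only if every $\det(I-AS)$ is non-negative.

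**DEFINITION 1:** Let $\Gamma$ be a set of real matrices, not necessarily square, called *blocks*. A matrix is *assembled* from $\Gamma$ if it is obtained as follows. Form a direct sum of submatrices of blocks, with repetitions allowed, and adjoin any zero rows and columns. Then change the signs of any rows and columns, permute the rows, and independently permute the columns.

In an assembled system each difference $z_i-w_i$ is prescribed by at most one block, and each sum $z_i+w_i$ is used by at most one block. Subject to this, the wiring is arbitrary.

**DEFINITION 2:** The set $\Gamma$ is *oriented* if $\det(I-A)\ge0$ for every square $A$ assembled from it. It *has exponent* $p$, where $1\le p\le\infty$, if $\|B\|_p\le1$ for every $B\in\Gamma$. It is *branching* if some block has two nonzero entries in a row and some block has two in a column.

Since $AS$ is assembled whenever $A$ is, orientation imposes condition iii) on every assembled system.

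**DEFINITION 3:** For a set $\Gamma$ of rational blocks, $\mathrm{LCP}(\Gamma)$ is the following problem. Given a square $A$ assembled from $\Gamma$ and a rational $b$, written in binary, solve (2) or determine that it has no solution.

**THEOREM 1:** *A set of real blocks is oriented if and only if it has an exponent.*

**THEOREM 2:** *Let $\Gamma$ be a finite or infinite set of rational blocks.*

*(a) If $\Gamma$ has an exponent, or is not branching, then $\mathrm{LCP}(\Gamma)$ is solvable in polynomial time. The polynomial may depend on $\Gamma$.*

*(b) Otherwise it is NP-hard to decide whether an instance of $\mathrm{LCP}(\Gamma)$ has a solution.*

For branching sets, then, the sign condition on principal minors is equivalent to polynomial solvability, unless P = NP. The proofs occupy Sections II to IV. We first draw some consequences. By Riesz's convexity theorem [17], the numbers $1/p$ for which $\|B\|_p\le1$ form a closed interval, possibly empty.

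**COROLLARY 1:** *The maximal oriented sets are exactly the sets $\mathcal A_p=\{B:\|B\|_p\le1\}$, $1\le p\le\infty$, and these are distinct. A set is oriented if all its subsets of at most two blocks are.*

**PROOF:** The column $2^{-1/p}(1,1)^T$ and the row $2^{1/p-1}(1,1)$ have $p$ as their only common exponent, so no $\mathcal A_p$ contains another. Compact intervals which meet in pairs have a common point. Now apply Theorem 1.

The two-variable linear program with $M=\frac12\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ has as its matrix $A$ the rotation $R=\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}$.

**COROLLARY 2:** *Suppose $\Gamma$ is closed under transposition or contains $R$. Then $\Gamma$ is oriented if and only if it has exponent $2$. Moreover, $\mathrm{LCP}(\{R,B\})$ is NP-hard for every rational block $B$ with $\|B\|_2>1$.*

**PROOF:** If $1/p+1/p'=1$, then $\|B^T\|_{p'}=\|B\|_p$, and $1/2$ lies between $1/p$ and $1/p'$. This settles the first case. For $p<2$ the columns of $R$ and of $R^T$ have $\ell_p$ norm greater than one, so $2$ is the only exponent of $R$. Finally, $\{R\}$ is branching.

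As another example, let $\Gamma$ consist of the column $(a,a)^T$ and the row $(d,d)$, with $a,d$ rational numbers in $[\frac12,1]$. The problem is polynomial if $2ad\le1$ and NP-hard if $2ad>1$. For $a=2/3$ and $d=3/4$, the only exponent is the irrational number $\log2/\log(3/2)$.

Problem (1) is NP-hard in general [3]. It is polynomial for positive semi-definite matrices and, more generally, for sufficient matrices of polynomially bounded handicap [11]; see [6] and [14] for recent improvements. Those results treat particular classes. Theorem 2 is a classification in the manner of Schaefer [19], with each variable occurring at most twice, as in the Holant problems of [2]. We know of no earlier classification of this kind for (1).

The freedom of wiring is an essential hypothesis. The matrix $M=\begin{pmatrix}1&0\\t&1\end{pmatrix}$ has positive principal minors, but its matrix $A$ has the entry $-t/2$, and so has no exponent when $|t|>2$. Theorem 2 therefore does not determine the complexity of (1) for all matrices with positive principal minors.

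## II. Circuits and Invariant Norms

An index of a square matrix will be called a *source* if its row is zero and a *sink* if its column is zero. To *join* a sink $j$ to a source $s\ne j$ is to replace them by one index having the row of $j$ and the column of $s$. Assembled matrices remain assembled under joining, under direct sums, and under replacement of a row or column by zero.

**DEFINITION 4:** A *circuit* is a strictly lower triangular matrix $A$ assembled from $\Gamma$. To *feed* it a vector $\xi$ is to place the components of $\xi$ in $b$ at distinct sources, set the rest of $b$ to zero, and solve the linear system $x=Ax+b$. An *amplifier* is a circuit which, fed the single number $1$ at a source $s$, gives $|x_j|=g>1$ at some index $j$.

In an amplifier we may replace column $j$ by zero without altering $x_j$. Changing the signs of row $i$ and column $i$ together, for $i\ne s$, alters only the sign of $x_i$. We therefore always assume that $j$ is a sink and that $x\ge0$.

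**THEOREM 3:** *If $\Gamma$ has an amplifier, it is not oriented.*

**PROOF:** Join $j$ to $s$ and call the result $\hat A$. Let $J$ be the set of the other indices. Since $I-A_{JJ}$ is unit triangular, the Schur complement formula gives

$$\det(I-\hat A)=1-A_{js}-A_{jJ}(I-A_{JJ})^{-1}A_{Js}=1-g<0.$$

We now regard finite vectors as finitely supported sequences. Write $\xi\oplus\zeta$ for concatenation and $\xi\otimes\zeta$ for the list of all products $\xi_i\zeta_k$.

**DEFINITION 5:** A norm $N$ on finitely supported sequences is *admissible* if it is invariant under permutations and sign changes, satisfies $N(1)=1$, and satisfies

$$N(B\xi\oplus\zeta)\le N(\xi\oplus\zeta)\qquad\text{for all }B\in\Gamma\text{ and all }\xi,\zeta. \tag{3}$$

Sign invariance and convexity make $N$ nondecreasing in the absolute values of the components. In particular,

$$\|\xi\|_\infty\le N(\xi)\le\|\xi\|_1. \tag{4}$$

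The next construction resembles that of the extremal norms of Rota and Strang [18].

**THEOREM 4:** *If $\Gamma$ has no amplifier, there is an admissible norm.*

**PROOF:** Let $N(\xi)$ be the supremum of $\|x\|_\infty$ over all circuits and all ways of feeding them $\xi$. Appending zeros to $\xi$ does not change it, since isolated sources can be adjoined to any circuit. The zero circuit gives $N(\xi)\ge\|\xi\|_\infty$. Linearity and the absence of amplifiers give $N(\xi)\le\|\xi\|_1$. Being a finite supremum of seminorms, $N$ is therefore a norm, and $N(1)=1$.

Permutation invariance is clear. A sign change of a component of $\xi$ is compensated by a sign change of the column of its source.

To prove (3), take a circuit fed with $B\xi\oplus\zeta$. Adjoin new sources, placed first, for the components of $\xi$. Insert $B$ in their columns and in the rows of the sources which received $B\xi$. Those rows were zero, so the result is again a circuit. Fed with $\xi\oplus\zeta$, it reproduces all the old components of $x$.

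The following is a form of Krivine's theorem [12]. The use of common eigenvectors goes back to Lemberg [13]. The last part of the proof is the characterization of multiplicative norms in [7] and [1], and follows the tensor-power argument of [1].

**THEOREM 5:** *If there is an admissible norm, then some $\ell_p$ norm is admissible.*

**PROOF:** By (4), the admissible norms form a compact convex set in the topology of pointwise convergence. For $u\ne0$ define

$$(T_uN)(\xi)=N(\xi\otimes u)/N(u).$$

Up to order, $(B\xi\oplus\zeta)\otimes u$ is the concatenation of the vectors $B(u_k\xi)\oplus u_k\zeta$. Applying (3) once for each $k$ shows that $T_uN$ is admissible. The map $T_u$ is continuous.

By Zorn's lemma there is a minimal nonempty compact convex set $\mathcal N$ of admissible norms which is invariant under every $T_u$. Fix $u$. The Schauder–Tychonoff theorem gives a fixed point $N_0\in\mathcal N$ of $T_u$. Put $\lambda=N_0(u)$. The set

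$$\{N\in\mathcal N:\ N(\xi\otimes u)=\lambda N(\xi)\text{ for all }\xi\}$$

is nonempty, compact and convex. It is invariant under every $T_v$, because $\xi\otimes u\otimes v$ is a permutation of $\xi\otimes v\otimes u$. Hence it is all of $\mathcal N$. Taking $\xi=1$ shows that $\lambda=N(u)$ on $\mathcal N$. As $u$ was arbitrary, every $N\in\mathcal N$ satisfies

$$N(\xi\otimes u)=N(\xi)N(u)\qquad\text{for all }\xi,u. \tag{5}$$

Fix such an $N$, and let $\nu(h)$ be its value on a vector of $h$ ones. Then $\nu$ is nondecreasing, $\nu(hh')=\nu(h)\nu(h')$, and $\nu(2)=2^{1/p}$ for some $p\in[1,\infty]$. Enclosing $h^k$ between consecutive powers of $2$ and letting $k\to\infty$ gives $\nu(h)=h^{1/p}$. Thus $N$ agrees with $\|\cdot\|_p$ on vectors whose nonzero components are all equal.

Let $\xi$ have $d$ components. Its $k$-th tensor power is a sum of at most $(k+1)^d$ such vectors, with disjoint supports. Let $\mu$ be the largest of their norms. By (5), both $N(\xi)^k$ and $\|\xi\|_p^k$ lie between $\mu$ and $(k+1)^d\mu$. Taking $k$-th roots and letting $k\to\infty$ gives $N(\xi)=\|\xi\|_p$.

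**PROOF OF THEOREM 1:** If $\Gamma$ is oriented, Theorems 3 to 5 provide an admissible $\ell_p$ norm. Then (3), with $\zeta=0$, says that $p$ is an exponent.

Conversely, suppose $p$ is an exponent. Every assembled $A$ has $\|A\|_p\le1$. If $A$ is square, its real eigenvalues are at most $1$ and the others occur in conjugate pairs. Hence $\det(I-A)\ge0$.

## III. The Intractable Classes

Mangasarian [15] proved (2) NP-hard for unrestricted $A$ by means of a knapsack problem. Here the matrix is restricted, so the numbers must be carried by $b$.

**THEOREM 6:** *If a set $\Gamma$ of rational blocks is branching and has no exponent, then deciding solvability in $\mathrm{LCP}(\Gamma)$ is NP-hard.*

**PROOF:** By Theorems 4 and 5 there is an amplifier, which we fix. Let $x^0\ge0$ be its response to the number $1$. Consider the nonlinear equations (2) at its indices other than $s$, with $b$ zero except possibly at $j$. Induction along the triangular order gives $x_i=x_i^0|x_s|$ for $i\ne s,j$, and

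$$x_j=g|x_s|+b_j.$$

Since $\Gamma$ is branching, submatrices and sign changes also provide a *splitter*, which sends $x$ to $(a|x|,a'|x|)$, and an *adder*, which sends $(x,x')$ to $d|x|+d'|x'|$. Here $a,a',d,d'$ are fixed positive rationals. Any output may be given an additive constant and joined to any input. Fix $k\ge1$ so that $G=ag^k$ and $G'=dg^k$ both exceed $1$.

Let positive integers $n_1,\dots,n_h$ and $T$, with $h\ge2$, be an instance of the subset sum problem. For each $i$, pass a variable $x_i$ through a splitter. Lead the first output through $k$ amplifiers and back to $x_i$, with a final constant $-t_i<0$. This loop imposes

$$x_i=G|x_i|-t_i.$$

It has exactly two solutions, with $|x_i|=t_i/(G+1)$ and $|x_i|=t_i/(G-1)$.

Lead the second outputs into a chain of adders. All intermediate values are non-negative, so the last adder produces

$$e=\sum_i\kappa_i|x_i|+\tau.$$

The $\kappa_i$ are positive rationals of polynomial length which do not depend on the $t_i$, and $\tau$ is at our disposal. Choose

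$$t_i=\frac{n_i(G^2-1)}{2\kappa_i},\qquad \tau=-T-\sum_i\frac{\kappa_it_i}{G+1}.$$

The possible values of $e$ are then exactly the numbers $\sum_{i\in J}n_i-T$, where $J\subseteq\{1,\dots,h\}$.

Finally, pass a new variable $x_0$ and $e$ through an adder and $k$ amplifiers, and join the output to $x_0$. This imposes

$$x_0=G'|x_0|+g^kd'|e|.$$

Since $G'>1$, this equation is solvable if and only if $e=0$. The whole matrix is assembled from $\Gamma$, and the construction takes polynomial time.

## IV. The Tractable Classes: A Constructive Proof

It remains to prove Theorem 2(a). Fixed points of $\ell_p$ contractions can be approximated with polynomially many evaluations [9], but that result does not bound the running time, so we give the algorithms in full. For $p=\infty$ we use a parametric method of the kind introduced by Pang and Chandrasekaran [16]. For finite $p$ we modify the target-following interior-point methods of [10] and [11].

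Call $x-A|x|-b$ the *residual* of $x$. On a closed orthant, (2) is a linear system, and the least $\ell_\infty$ norm of a residual is the value of a linear program. The standard size bounds [20, Chapter 10] therefore give an integer $L$, polynomial in the input length, with the following properties.

(R1) If (2) is solvable, it has a solution with $\|x\|_\infty\le2^L$.

(R2) If a closed orthant contains a point whose residual has $\ell_\infty$ norm below $2^{-L}$, it contains a solution. Linear programming finds one.

**THEOREM 7:** *Let $\|A\|_p\le1$ and $\eta=2^{-2L}/(8n)$. Suppose that*

$$\big\|x-(1-\eta)A|x|-b\big\|_p\le\eta.$$

*If (2) is solvable, every closed orthant containing $x$ contains a solution.*

**PROOF:** Take a solution $x^*$ as in (R1). Subtracting its equation gives

$$\|x-x^*\|_p\le(1-\eta)\|x-x^*\|_p+\eta\|x^*\|_p+\eta,$$

so $\|x\|_p\le2\|x^*\|_p+1$. The residual of $x$ in (2) thus has norm at most $\eta+\eta\|x\|_p\le4\eta n2^L<2^{-L}$. Apply (R2).

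Once such an $x$ is known, one linear program solves (2) or proves it unsolvable. We may accordingly replace $A$ by $(1-\eta)A$. In the next two subsections $\|A\|_p\le1-\eta$, and we seek a residual of norm at most $\eta$.

### The Case $p=\infty$

For $t\ge0$, let $x(t)$ be the unique solution of $x=A\max(|x|,t)+b$, the maximum being taken in each component. Then

$$\|x(t)-x(t')\|_\infty\le(1-\eta)\max\big(\|x(t)-x(t')\|_\infty,\ |t-t'|\big),$$

so the left side is at most $(1-\eta)|t-t'|$. For $t>\|b\|_\infty/\eta$, every $|x_i(t)|$ is less than $t$.

As $t$ decreases, $|x_i(t)|-t$ strictly increases. It therefore crosses zero at most once, and afterwards $x_i(t)$ keeps its sign. Between crossings, $x(t)$ solves the nonsingular linear system in which each maximum is replaced by $t$, $x_i$ or $-x_i$. A ratio test gives the next crossing. After at most $n+1$ such systems we reach the exact solution $x(0)$.

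### The Case $1\le p<\infty$

Fix an integer $P\ge p$. Call $y$ *interior* if $y>|Ay+b|$, and put

$$x=Ay+b,\qquad z=\tfrac12(y+x),\qquad w=\tfrac12(y-x),\qquad m=\min(z,w).$$

Then $z,w>0$ and $y=|x|+2m$. The residual of $x$ is $2Am$, and

$$\|y\|_p\le(\|b\|_p+2\|m\|_p)/\eta. \tag{6}$$

The map $y\mapsto|Ay+b|+\mathbf 1$ is a contraction, so the inequalities $y\ge|Ay+b|+\mathbf 1$ are feasible. Linear programming gives a solution $y^0$ of polynomial length.

For a parameter $r$ with $1<r\le P+1$, define the *weights* $c_i=z_iw_iy_i^{\,r-2}$. They satisfy

$$\tfrac12m_iy_i^{\,r-1}\le c_i\le m_iy_i^{\,r-1},\qquad m_i^{\,r}\le2c_i. \tag{7}$$

It is therefore enough to bring all the weights down to $c^*=\frac12(\eta/2n)^{P+1}$, for then $2\|m\|_p\le\eta$.

At $y^0$ the weights lie between $\frac14$ and $K=\|y^0\|_\infty^{P+1}$. We shall keep them in the range

$$c^*/8\le c_i\le4K^2. \tag{8}$$

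By (6) and (7), we can compute an integer $\Lambda\ge2$, polynomial in the input length and independent of $r$, such that (8) implies

$$2^{-\Lambda}\le m_i\le y_i\le2^{\Lambda}. \tag{9}$$

Suppose for the moment that $r$ is a multiple of $1/\Lambda$ with $p+1/\Lambda\le r\le p+2/\Lambda$. Then (9) gives $\frac14\le y_i^{\,p-r}\le4$. The numbers

$$\alpha_i=1+(r-2)z_i/y_i,\qquad \beta_i=1+(r-2)w_i/y_i$$

lie between $1$ and $r-1$, hence in $[1/\Lambda,P]$.

A change $\Delta y$ induces $\Delta x=A\Delta y$ and relative changes $u_i=\Delta z_i/z_i$ and $v_i=\Delta w_i/w_i$. Given a vector $f$, we determine $\Delta y$ from the $n$ linear equations

$$\alpha_iu_i+\beta_iv_i=f_i. \tag{10}$$

The left side is the first-order change in $\ln c_i$.

**THEOREM 8:** *Suppose that (8) holds, that $|f_i|\le\varepsilon$ for all $i$, and that $f_i=0$ whenever $c_i>4c_{\min}$. Then (10) has a unique solution, and $|u_i|,|v_i|\le H\varepsilon$ for all $i$, where $H=129P^2n\Lambda^2$.*

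**PROOF:** For $s,t\ge0$ put $E(s,t)=(s+t)^p-|s-t|^p$. This function is homogeneous of degree $p$ and nondecreasing in each argument. The inequality $\|\Delta x\|_p\le\|\Delta y\|_p$ reads

$$\sum_{u_iv_i<0}E(z_i|u_i|,w_i|v_i|)\le\sum_{u_iv_i>0}E(z_i|u_i|,w_i|v_i|). \tag{11}$$

For $0\le\theta\le1$ we have $\theta\le1-(1-\theta)^p\le p\theta$. Taking $\theta=2m_i/y_i$ and using (7), we obtain

$$c_i/2\le E(z_i,w_i)\le16Pc_i.$$

If $u_iv_i\ge0$, then (10) gives $|u_i|,|v_i|\le\Lambda\varepsilon$. If $u_iv_i>0$, then also $f_i\ne0$, so that $c_i\le4c_{\min}$. The right side of (11) is thus at most $64Pn\,c_{\min}(\Lambda\varepsilon)^p$.

Each term on the left is at least $\frac12c_{\min}\min(|u_i|,|v_i|)^p$. Hence $\min(|u_i|,|v_i|)\le128Pn\Lambda\varepsilon$ whenever $u_iv_i<0$. By (10), the larger of the two is at most $\Lambda(\varepsilon+128P^2n\Lambda\varepsilon)\le H\varepsilon$.

With $\varepsilon=0$, these bounds show that the homogeneous system has only the zero solution. Thus (10) is nonsingular.

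Set $\varepsilon=1/(16(P+3)H^2)$.

**ITERATIVE PROCEDURE:**

*Step 0.* Set $y=y^0$.

*Step 1a.* If $c_{\max}\le c^*$, terminate.

*Step 1b.* If $c_{\max}>4c_{\min}$, put $f_i=\varepsilon$ where $c_i\le2c_{\min}$, and $f_i=0$ elsewhere.

*Step 1c.* If $c_{\max}\le4c_{\min}$, put $f_i=-\varepsilon$ where $c_i\ge c_{\max}/2$, and $f_i=0$ elsewhere.

*Step 2.* Solve (10), replace $y$ by $y+\Delta y$, round as described below, and return to Step 1a.

**THEOREM 9:** *For each fixed real $p\in[1,\infty]$, problem (2) with rational data and $\|A\|_p\le1$ is solvable in polynomial time.*

**PROOF:** By Theorem 7 and the case $p=\infty$, it remains to analyze the procedure.

Suppose (8) holds at the current point. Theorem 8 applies, and $H\varepsilon\le\frac12$, so the new point is interior. The change in $\ln c_i$ is

$$\ln(1+u_i)+\ln(1+v_i)+(r-2)\ln\Big(1+\frac{z_iu_i+w_iv_i}{y_i}\Big).$$

Since $|\ln(1+t)-t|\le t^2$ for $|t|\le\frac12$, this differs from $f_i$ by at most $(P+3)(H\varepsilon)^2=\varepsilon/16$.

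The new $z_i$ and $w_i$ are at least $2^{-\Lambda-1}$, and the entries of $A$ are at most $1$ in absolute value. We may therefore round $y$ to a fixed polynomial number of binary places, keeping it interior and changing each $\ln c_i$ by at most $\varepsilon/16$. In all, $\ln c_i$ changes by $f_i$ with an error of at most $\varepsilon/8$.

After Step 1b, $\ln c_{\min}$ rises by at least $7\varepsilon/8$ and $\ln c_{\max}$ by at most $\varepsilon/8$. Their difference starts at no more than $\ln4K$ and falls by at least $3\varepsilon/4$ each time. Thus $c_{\max}\le4c_{\min}$ holds after at most $(4/3\varepsilon)\ln4K$ iterations. Meanwhile $c_{\max}\le K(4K)^{1/6}\le4K^2$.

After Step 1c, $\ln c_{\max}$ falls by at least $7\varepsilon/8$. The ratio $c_{\max}/c_{\min}$ becomes at most $\max(4e^{-3\varepsilon/4},\,2e^{\varepsilon/4})\le4$, so Step 1b never recurs. No weight falls below $\frac14c^*e^{-9\varepsilon/8}\ge c^*/8$.

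By induction (8) holds throughout, and the procedure stops after $O(\varepsilon^{-1}\ln(K/c^*))$ iterations. Each takes polynomial time: the coefficients of (10) are rational, and weights can be compared exactly through their $\Lambda$-th powers.

The algorithm need not know $p$. It tries each of the $P\Lambda$ multiples $r$ of $1/\Lambda$ in $(1,P+1]$. A run is abandoned if (10) is singular, if (9) fails, or if the iteration bound is exceeded. At least one run reaches $c_{\max}\le c^*$, and by (7) any run which does so yields the required residual.

### The Case of Sets Which Are Not Branching

**THEOREM 10:** *Problem (2) with rational data is solvable in polynomial time if $A$ has at most one nonzero entry in each row, or at most one in each column.*

**PROOF:** Draw an arc from $i$ to $j$ when $A_{ji}\ne0$. Either all in-degrees or all out-degrees are at most one. The cycles are therefore disjoint, and no path leads from one cycle to another. Variables off the cycles are found by substitution. It remains to solve a single cycle

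$$x_{i+1}=a_i|x_i|+b_i\quad(1\le i\le k),\qquad x_{k+1}=x_1,$$

with all $a_i\ne0$. Regard each $x_i$ as a function of $t=x_1$, and put $\varphi(t)=x_{k+1}(t)-t$. The breakpoints of $\varphi$ lie in the finite sets $Z_j=\{t:x_j(t)=0\}$, $1\le j\le k$.

To find $\max Z_j$, put $Y_j=\{0\}$ and $Y_i=\{s:a_i|s|+b_i\in Y_{i+1}\}$ for $i<j$, so that $Z_j=Y_1$. Each $Y_i$ is symmetric about zero. If $Y_{i+1}$ is nonempty, consider the larger of the two numbers $(\pm\max Y_{i+1}-b_i)/a_i$. If it is negative, $Y_i$ is empty, and otherwise it equals $\max Y_i$.

On $Z_j$ the function $x_{k+1}$ is constant, so $\varphi$ takes its extreme values on $Z_j$ at $\pm\max Z_j$. These at most $2k$ points give the range of $\varphi$ between its outermost breakpoints. Beyond them $\varphi$ is affine. We can thus decide whether $\varphi$ has a zero. If it has, bisection and (R2) find a solution, since the Lipschitz constant of $\varphi$ has polynomial length.

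Theorems 9 and 10 prove Theorem 2(a), and Theorem 6 proves Theorem 2(b).

**NOTE:** Let $A$ come from a matrix $M$ as in Section I, with $\|A\|_p\le1$ and $p<\infty$. Then $\sum|z_i+w_i|^p\ge\sum|z_i-w_i|^p$ for $w=Mz$. If all the products $z_iw_i$ are nonpositive, they must therefore all vanish; that is, $M$ is column sufficient. By transposition, $M$ is row sufficient whenever $1<p\le\infty$. The pivoting method of [5], in Cottle's later form [4], consequently processes (1) for every exponent $p>1$. We claim no bound on its number of pivots.
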